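\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Testing for Nonlinear Cointegration of Unknown Form\\ under Heteroskedasticity: The Detection Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual-based tests of the null of nonlinear cointegration require a parametric regression function, so a rejection may only reflect a wrong functional form. We test the null that \emph{some} smooth function of $d$ integrated regressors is a cointegrating relation. The statistic compares local fits from different visits of the regressors to the same place. It is asymptotically standard normal under time-varying volatility, serial correlation and endogeneity, and it is consistent for every $d$, although the regressors are transient for $d\ge3$. We also determine how small a random walk component in the error can be detected. With one regressor the minimax boundary is the parametric rate $1/T$, and with two it is $\sqrt{\log T}/T$. For $d=3,4,5$ it is $n_0^{1/4}/T$, $n_0^{1/2}/T$ and $n_0^{2/3}/T$, where $n_0=T^{1/(\beta+1)}$ and $\beta$ is the smoothness. From $d=6$ onwards the exponent of $n_0$ stays at $3/4$.
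\end{abstract}

\section{Introduction}\label{sec:intro}

Economic theory often predicts that trending variables are tied together in the long run, but it rarely says what the relation looks like. The environmental Kuznets curve is an example. It asserts that emissions are a function of income, and the quadratic or cubic polynomials fitted in practice are a matter of convenience. The first question to settle is whether any stable relation exists. The answer should moreover be robust to variance breaks, serial correlation and endogeneity, all of which are common in long samples.

The available tests answer a narrower question. \citet{Shin1994} applies the stationarity test of \citet{KPSS1992} to the residuals of a linear regression, and \citet{CT2006} make it robust to variance breaks. \citet{CS2010}, \citet{WH2016} and \citet{LR2020} treat parametric nonlinear regressions. \citet{HM2021}, our starting point, combine nonlinearity, heteroskedasticity, serial correlation and endogeneity by means of a leads-and-lags regression and a fixed-regressor wild bootstrap. In all of these papers the null includes the functional form. The online appendix of \citet{HM2021} shows the consequence. When a quadratic is fitted to a cubic cointegrating relation, their 5\% test rejects in between 23\% and 96\% of the samples.

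Nonparametric methods have not closed this gap. \citet{KMT2007} and \citet{WP2009} estimate the regression function, and \citet{GKLT2009} and \citet{WP2012} test its specification. They take stationarity of the error for granted and use a single recurrent regressor. \citet{Phillips2009} proposes local diagnostics for spurious kernel regressions, also with one regressor. \citet{Xiao2009} tests for cointegration in a functional-coefficient model that is linear in the integrated variables, and \citet{LP2010} test for stationarity around a nonparametric deterministic trend. With three or more integrated regressors recurrence fails, and with it the usual basis for nonparametric cointegration theory.

This paper makes two contributions. The first is a test of the null of cointegration that needs no functional form. Whenever the regressors return to a place they have visited before, a cointegrating relation forces the local level of the regressand to return as well. We aggregate the discrepancies into a $t$-ratio. It is asymptotically $N(0,1)$, uniformly over a H\"older class and for any number of regressors. The whole long-run covariance matrix may vary over time, including the part that measures endogeneity.

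The second and main contribution is to determine what it costs not to know the function. Let $\rho$ be the scale of the random walk component of the error. In a parametric model the local alternatives are $\rho=c/T$ \citep{NT1988}. Table \ref{tab:rates} gives the corresponding order when the function is only known to have smoothness $\beta$. With one regressor nothing is lost in rate. With two, exactly a factor $\sqrt{\log T}$ is lost, whatever the value of $\beta$. The loss then becomes polynomial, but its exponent stops growing at $d=6$. Our lower bounds hold for i.i.d.\ Gaussian errors of known variance and exogenous regressors. For $d\le5$, robustness to heteroskedasticity, serial correlation and endogeneity therefore has no cost in rate. To our knowledge these boundaries are new, including the one for $d=1$.

\begin{table}[ht]
\centering
\caption{Order of the smallest detectable $|\rho|$ over a fixed H\"older class, with $n_0=T^{1/(\beta+1)}$. Corollary \ref{cor:boundary} gives the precise statement.}\label{tab:rates}
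\medskip
\begin{tabular}{lcccccc}
\toprule
$d$ & 1 & 2 & 3 & 4 & 5 & $\ge6$\\ \midrule
general $\beta$ & $1/T$ & $\sqrt{\log T}/T$ & $n_0^{1/4}/T$ & $n_0^{1/2}/T$ & $n_0^{2/3}/T$ & $n_0^{3/4+o(1)}/T$\\
$\beta=3$ & $1/T$ & $\sqrt{\log T}/T$ & $T^{-15/16}$ & $T^{-7/8}$ & $T^{-5/6}$ & $T^{-13/16+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. Removing an unknown function by differencing matched observations is the idea of \citet{AP1993} and \citet{Yatchew1997}. Self-intersections of a scalar regressor drive the specification test of \citet{WP2012}. Adding the regressors' increments to remove endogeneity follows \citet{Saikkonen1991} and \citet{VW2014}. That smoothing bias can behave like noise in a cointegrating regression was observed, in a different model, by \citet{PW2020}. The intersection estimates in Lemma \ref{lem:inter} are classical for simple random walks, and we adapt the arguments of \citet[Chapter 3]{Lawler1991}. The lower bound uses the standard method of mixing over a prior \citep[see][]{IS2003}.

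Section \ref{sec:model} sets out the model. Section \ref{sec:test} constructs the test and gives its size and power. Section \ref{sec:boundary} derives the detection boundary, and Section \ref{sec:conclusion} discusses what remains open. Appendix \ref{app:proofs} contains all proofs.

A word on notation: $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, $a_+=\max(a,0)$ and $a\wedge b=\min(a,b)$. Positive constants $c$ and $C$ may change from line to line and do not depend on $T$, $f$ or $\rho$. We write $a\asymp b$ if $ca\le b\le Ca$. The arrows $\stackrel{w}{\to}$ and $\stackrel{p}{\to}$ stand for weak convergence and convergence in probability as $T\to\infty$. We set $0/0=0$ and $a/0=\infty$ for $a\neq0$.

\section{The Model and Assumptions}\label{sec:model}

We observe a scalar $y_t$ and a $d$-vector $x_t$, $t=1,\ldots,T$, generated by
\begin{equation}\label{eq:model}
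y_t=f(T^{-1/2}x_t)+\zeta_{u,t}+\mu_t,\qquad x_t=x_{t-1}+\zeta_{x,t},\qquad \mu_t=\mu_{t-1}+\rho\,\zeta_{\mu,t},
\end{equation}
with $x_0=0$ and $\mu_0=0$. The null of cointegration is $H_0:\rho=0$, and the alternative is $H_1:\rho\neq0$. This is the triangular array of \citet{SC2004} and \citet{HM2021}, with the parametric function replaced by an unknown $f$. Both $f$ and $\rho$ may depend on $T$. Deterministic trends are added in Section \ref{subsec:trend}. Write $\zeta_t=(\zeta_{u,t},\zeta_{x,t}',\zeta_{\mu,t})'$.

\begin{assumption}\label{ass:Omega}
$\Omega(\cdot)$ is a nonrandom c\`adl\`ag function on $[0,1]$ whose values are symmetric $(d+2)\times(d+2)$ matrices with eigenvalues in $[1/C_0,C_0]$.
\end{assumption}

\begin{assumption}\label{ass:approx}
On a suitable probability space there are independent vectors $\xi_t=(\xi_{u,t},\xi_{x,t}',\xi_{\mu,t})'\sim N(0,\Omega(t/T))$ such that $\max_{t\le T}|\sum_{s\le t}(\zeta_s-\xi_s)|=O_p(a_T)$.
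\end{assumption}

Thus $\Omega(s)$ is the unknown local long-run covariance matrix. Assumption \ref{ass:approx} adds a rate to the invariance principle in Lemma 1 of \citet{HM2021}. It holds in the following cases.
\begin{enumerate}[label=(\alph*)]
\item For independent Gaussian innovations it holds with $a_T=0$.
\item Let $\zeta_t=\Sigma^{1/2}(t/T)\sum_{j\ge0}A_j\varepsilon_{t-j}$, where $\Sigma^{1/2}(\cdot)$ has bounded variation, $\sum_jj\|A_j\|_F<\infty$, and the $\varepsilon_t$ are i.i.d., centered, with nonsingular covariance and $r>2$ moments. The partial sums of $\varepsilon_t$ have a Gaussian coupling with error $O_p(T^{1/r})$ by a theorem of Zaitsev \citep[see][Theorem 2.3]{MS2022}. The Beveridge--Nelson decomposition and summation by parts then give $a_T=T^{1/r}$.
\item Let $\zeta_t=G(t/T;\varepsilon_t,\varepsilon_{t-1},\ldots)$ be centered with bounded $r$th moments, $r>2$. Suppose that its physical dependence measure in $L^r$ is $O(j^{-3})$ at lag $j$ and that $s\mapsto G(s;\cdot)$ has bounded variation in $L^2$. Then Theorem 3.1 of \citet{MS2022} gives $a_T=T^{1/2-(r-2)/(6r-4)}\sqrt{\log T}$. Here the serial correlation may change over time as well.
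\end{enumerate}

Let $\cH(\beta,L)$ be the set of functions on $\mathbb R^d$ whose partial derivatives of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Derivatives of lower order are unrestricted.

\begin{assumption}\label{ass:f}
$f\in\cH(\beta,L_T)$ for some $\beta\ge1$, and $n_0:=(TL_T^2)^{1/(\beta+1)}\to\infty$.
\end{assumption}

The leading case is a constant $L_T$. Over a stretch of $T/n_0$ observations, the error of a polynomial approximation to $f$ is comparable to the standard error of a mean. One can therefore think of $n_0$ as the effective number of nuisance parameters along the path of the regressors. All our limit results hold for every sequence $f\in\cH(\beta,L_T)$, and hence uniformly in $f$.

\section{Tests for Cointegration of Unknown Form}\label{sec:test}

\subsection{Roadmap}

We never estimate $f$ globally. Section \ref{subsec:local} cuts the sample into blocks and runs a small regression in each. Aggregation within blocks handles serial correlation, and block-specific coefficients on $\Delta x_t$ handle time-varying endogeneity. Section \ref{subsec:stat} compares the fitted functions of blocks that are far apart in time but close in the space of the regressors. Section \ref{subsec:trend} adds deterministic trends.

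\subsection{Local regressions}\label{subsec:local}

Cut the sample into $n=\lfloor T/\ell\rfloor$ blocks of length $\ell$, and each block into $J$ sub-blocks of equal length. We fit polynomials of degree $p$.

\begin{assumption}\label{ass:tuning}
The integers $p>\beta+1$ and $J>J_0:=\binom{p+d}{d}+d$ are fixed, and $\ell$ is a multiple of $J$. Moreover, $\ell\to\infty$, $n/n_0\to\infty$ and $na_T/\sqrt T\to0$.
\end{assumption}

In example (b) with constant $L_T$, such a choice exists if $1/r+1/(\beta+1)<1/2$. For $\beta=3$ this means $r>4$.

Put $X_t=x_t/\sqrt\ell$. Block $j$ consists of the dates $(j-1)\ell<t\le j\ell$. Its starting point is $z_j=X_{(j-1)\ell}$, and its range $b_j$ is the maximum of $|X_t-z_j|$ over the block. For a scalar series $v$, let $v^{[j]}\in\mathbb R^J$ contain the sums of $v_t/\sqrt\ell$ over the sub-blocks of block $j$. Let $H_j$ be the $J\times J_0$ matrix whose columns are the vectors $v^{[j]}$ for the series
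\[
\ell^{-1/2}(X_t-z_j)^{\mathbf k}\quad(\mathbf k\text{ a multi-index of order at most }p)\qquad\text{and}\qquad \Delta x_{1,t},\ldots,\Delta x_{d,t}.
\]
Regress $v^{[j]}$ on $H_j$ by least squares. With $\hat c_{\mathbf k}$ the coefficients of the monomials, put $\hat F_j(z;v)=\sum_{\mathbf k}\hat c_{\mathbf k}(z-z_j)^{\mathbf k}$. Let $s_j^2(v)$ be the residual sum of squares divided by $J-J_0$. The weights
\[
\chi_j=(1-b_j)_+\det(H_j'H_j),\qquad K_j(z)=\chi_j\,(1-|z-z_j|)_+
\]
discount ill-conditioned blocks and localize the fit. The contrast between blocks $i$ and $j$ is
\begin{equation}\label{eq:Psi}
\Psi_{ij}(v)=\int K_i(z)K_j(z)\{\hat F_j(z;v)-\hat F_i(z;v)\}\dd z=:w_{ij}'v^{[j]}-w_{ji}'v^{[i]}.
\end{equation}
It is zero unless $|z_i-z_j|\le2$. It does not change when a polynomial in $x_t$ of degree at most $p$, with coefficients of any size, is added to $v_t$.

\subsection{The test statistic}\label{subsec:stat}

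Returns after a long absence are the most informative ones, because $\mu_t$ has had time to move. The longest absences that can be relied upon to occur last about $m_*$ blocks, where
\[
m_*=n/4\quad(d\le3),\qquad m_*=n/\log n\quad(d=4),\qquad m_*=n^{2/(d-2)}\quad(d\ge5).
\]
For each \emph{scale} $m\in\{2,4,8,\ldots\}$ with $m\le m_*$, form $\lfloor n/(4m)\rfloor$ consecutive \emph{segments} of $4m$ blocks. In each segment, pair every odd-numbered block $i$ of the second quarter with every even-numbered block $j$ of the fourth quarter. Let $\mathcal P_m$ be the set of these pairs, put $\phi_m=(m/m_*)^d$, and define
\begin{equation}\label{eq:S}
S(v)=\sum_m\phi_m\sum_{(i,j)\in\mathcal P_m}\Psi_{ij}(v)=:\sum_{j=1}^nw_j'v^{[j]}.
\end{equation}
The vectors $w_j$ depend on the regressors only.

To studentize, split the blocks into $\lfloor n^{1/3}\rfloor$ consecutive groups whose sizes differ by at most one. Let $\hat\sigma_j^2(v)=\sum_k\chi_ks_k^2(v)/\sum_k\chi_k$, where $k$ runs over the group containing $j$. The test statistic is
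\begin{equation}\label{eq:Z}
Z_T=S(y)/\hat V^{1/2},\qquad \hat V=\sum_{j=1}^n\hat\sigma_j^2(y)\,|w_j|^2.
\end{equation}

\begin{theorem}\label{thm:null}
Under Assumptions \ref{ass:Omega}--\ref{ass:tuning} and $H_0$, $Z_T\stackrel{w}{\to}N(0,1)$ for every $d\ge1$.
\end{theorem}

The two-sided test with normal critical values therefore has asymptotically exact size, uniformly over $\cH(\beta,L_T)$. To describe its power, define
\[
\kappa_1(n)=1,\qquad\kappa_2(n)=\sqrt{\log n},\qquad\kappa_3(n)=n^{1/4},\qquad\kappa_d(n)=n^{(d-3)/(d-2)}\quad(d\ge4).
\]

\begin{theorem}\label{thm:power}
Under Assumptions \ref{ass:Omega}--\ref{ass:tuning}, $|Z_T|\stackrel{p}{\to}\infty$ whenever $T|\rho|/\kappa_d(n)\to\infty$. In particular, the test is consistent against every fixed $\rho\neq0$, for every $d$.
\end{theorem}

The rates have a simple explanation. Over $m_*$ blocks, $\mu_t$ moves by about $|\rho|\ell\sqrt{m_*}$ standard errors of a block mean. In the best segment, the number of blocks that revisit an earlier place is of order $n$, $n/\log n$, $\sqrt n$, $\log n$ and $1$ for $d=1,2,3,4$ and $d\ge5$. Multiplying by the square root of this number gives $T|\rho|/\kappa_d(n)$.

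The delicate part is the null distribution. The approximation error of $f$ is only slightly smaller than the noise in each contrast, and very many contrasts are added. Lemma \ref{lem:bias} shows that these errors cancel, because the places at which the path meets itself are random. Lemma \ref{lem:endo} proves a similar cancellation for the endogeneity that the local regressions leave behind.

\subsection{Trend regressors}\label{subsec:trend}

Suppose that an unknown polynomial $\delta(t/T)$ of degree at most $q$ is added to \eqref{eq:model}. Add to $H_j$ the columns belonging to the series $\ell^{-1/2}(t/\ell-j+1)^l$, $l=1,\ldots,q$, and increase $J_0$ by $q$. Cut the sample into $2q+1$ parts of $\lfloor n/(2q+1)\rfloor$ blocks. Compute $S^{(k)}$ and $\hat V^{(k)}$ separately on part $2k+1$, for $k=0,\ldots,q$. Choose a unit vector $\lambda$ with $\lambda_0\ge0$ such that $\sum_k\lambda_kS^{(k)}(v)=0$ for the series $v_t=t,\ldots,t^q$.

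\begin{corollary}\label{cor:trend}
The statistic $\sum_k\lambda_kS^{(k)}(y)\big/\big(\sum_k\lambda_k^2\hat V^{(k)}\big)^{1/2}$ does not depend on $\delta$ and satisfies Theorems \ref{thm:null} and \ref{thm:power}.
\end{corollary}

\section{The Detection Boundary}\label{sec:boundary}

\subsection{A lower bound for all tests}

Put $\underline\kappa_d=\kappa_d$ for $d\le5$, $\underline\kappa_6(n)=n^{3/4}/\sqrt{\log n}$, and $\underline\kappa_d(n)=n^{3/4}$ for $d\ge7$. Let $E_{f,\rho}$ denote expectation under \eqref{eq:model}.

\begin{theorem}\label{thm:lower}
Let the $\zeta_t$ be i.i.d.\ standard normal vectors, $\beta\ge1$ and $2\le n_0\le T$. There is a constant $C$, depending only on $d$ and $\beta$, such that every test $\varphi$ satisfies
\[
\inf_{f\in\cH(\beta,L_T)}E_{f,\rho}\,\varphi\ \le\ \sup_{f\in\cH(\beta,L_T)}E_{f,0}\,\varphi+C\,\frac{T|\rho|}{\underline\kappa_d(n_0)}.
\]
\end{theorem}

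The proof rewrites $\mu_t$ as a smooth function of $x_t$ plus a remainder. At each spatial scale, this function records the value that $\mu_t$ had when the regressors first came near the point in question. A multiscale prior on $f$ hides the function, and the noise hides the remainder.

\subsection{Many regressors}

Theorems \ref{thm:power} and \ref{thm:lower} match for $d\le5$, and up to a logarithm for $d=6$. For $d\ge7$ the many short returns carry more information than the few long ones, and a quadratic statistic does better.

Fix $0<\gamma<1/(d+1)$ and put $m=\lceil n^\gamma\rceil$. In each of $\lfloor n/(4m)\rfloor$ consecutive segments of $4m$ blocks, let $i<i'<j<j'$ be the last blocks of the four quarters. Let $U_T$ be the sum of $\Psi_{ij}(y)\Psi_{i'j'}(y)$ over the segments. The two contrasts use different blocks, so the error variances do not enter the mean of their product. Their time spans overlap, so a random walk component does.

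\begin{theorem}\label{thm:high}
Let Assumptions \ref{ass:Omega}--\ref{ass:tuning} hold with $p\ge\beta+1/\gamma$. Suppose that $\Omega$ has bounded variation and that $\xi_{\mu,t}$ is uncorrelated with $(\xi_{u,t},\xi_{x,t}')$. Then $P\{U_T>(nm^{-d-1})^{1/2}\log n\}$ tends to zero under $H_0$, and to one if $T|\rho|\ge n^{3/4+\gamma(d+1)/4}$.
\end{theorem}

Fix $\alpha\in(0,1)$. Call a sequence $\rho$ \emph{detectable} if some test has asymptotic size at most $\alpha$ and power tending to one, both uniformly over $\cH(\beta,L_T)$. Call it \emph{undetectable} if, even when the $\zeta_t$ are known to be i.i.d.\ standard normal, every test of uniform asymptotic size at most $\alpha$ has minimum power at most $\alpha+o(1)$.

\begin{corollary}\label{cor:boundary}
Let Assumptions \ref{ass:Omega}--\ref{ass:f} hold with $n_0=o(T)$ and $n_0a_T=o(\sqrt T)$.
\begin{enumerate}[label=(\roman*)]
\item For $d\le5$, $\rho$ is detectable if $T|\rho|/\kappa_d(n_0)\to\infty$ and undetectable if $T|\rho|/\kappa_d(n_0)\to0$.
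\item For $d=6$, it is detectable if $T|\rho|/n_0^{3/4}\to\infty$ and undetectable if $T|\rho|\sqrt{\log n_0}/n_0^{3/4}\to0$.
\item For $d\ge7$, it is undetectable if $T|\rho|/n_0^{3/4}\to0$. If $\Omega$ is as in Theorem \ref{thm:high}, it is detectable when $T|\rho|\ge n_0^{3/4+\varepsilon}$ for some $\varepsilon>0$.
\end{enumerate}
In (i) and (ii), detection is achieved by $Z_T$ with a suitable block length.
\end{corollary}

\begin{remark}\label{rem:unscaled}
A regression function of the unscaled $x_t$ that lies in a fixed H\"older class corresponds to $n_0\asymp T$. For independent Gaussian innovations, part (i) extends to this case. The boundaries for $d=1,\ldots,5$ are then $T^{-1}$, $T^{-1}\sqrt{\log T}$, $T^{-3/4}$, $T^{-1/2}$ and $T^{-1/3}$.
\end{remark}

\subsection{Fixed regressors}

In parametric models it is convenient to treat the regressors as fixed, as the bootstrap of \citet{CT2006} and \citet{HM2021} does. Over a smoothness class, insisting on size control for fixed regressors can cost a power of $T$.

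\begin{proposition}\label{prop:fixed}
Let $d=3$, $\beta\ge1$, $L_T=L$, and let the $\zeta_t$ be i.i.d.\ standard normal. Suppose that $\sup_{f\in\cH(\beta,L)}E_{f,0}(\varphi_T\mid x_1,\ldots,x_T)\le\alpha+o_p(1)$. If $T|\rho|=o(T^{1/(4\beta+2)})$, then $E_{0,\rho}\,\varphi_T\le\alpha+o(1)$.
\end{proposition}

By Corollary \ref{cor:boundary}, $Z_T$ only needs $T|\rho|$ to grow faster than $T^{1/(4\beta+4)}$. The averaging over the regressors in Lemma \ref{lem:bias} is thus essential for optimality.

\section{Concluding remarks}\label{sec:conclusion}

The existence of a cointegrating relation can be tested without knowing its form, with any number of regressors, and under time-varying volatility, serial correlation and endogeneity. The price is set by how often the path of the regressors meets itself. In terms of rates it is zero for one regressor and logarithmic for two.

Some questions remain. For $d\ge6$ we have found the exponent of the boundary but not its exact order. For $d\ge3$ the optimal block length depends on $\beta$, and we have not studied adaptation. As in \citet{HM2021}, the regressors have no drift. This matters here, since a strong drift prevents long returns. Finally, the paper is theoretical and reports no simulations. The weights $\chi_j$ were chosen to keep the proofs short, and samples of macroeconomic size will require a more economical version of the local regressions.

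\appendix
\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

In this appendix all quantities refer to the Gaussian model in which $\zeta_t$ is replaced by $\xi_t$. Those computed from the actual data carry a superscript $\circ$, and Lemma \ref{lem:transfer} links the two. Conditioning on a block means conditioning on the increments of $x$ in that block.

Write $\xi_{u,t}=\pi(t/T)'\xi_{x,t}+e_t$, where the $e_t\sim N(0,\sigma^2(t/T))$ are independent of each other and of $x$. Both $\pi$ and $\sigma^2$ are Lipschitz functions of $\Omega$, and $\sigma^2\ge1/C_0$. Let $\osc_j$ and $\overline\osc_j$ be the oscillations of $\Omega(t/T)$ over block $j$ and over its group. A c\`adl\`ag function is Riemann integrable, so $n^{-1}\sum_j\overline\osc_j\to0$.

We also write $f$ for the series $f(T^{-1/2}x_t)=\ell^{-1/2}F(X_t)$. Here
\begin{equation}\label{eq:F}
F(z)=\sqrt\ell\,f(z\sqrt{\ell/T})\in\cH(\beta,\bar L),\qquad \bar L=L_T\sqrt\ell\,(\ell/T)^{\beta/2}\asymp(n_0/n)^{(\beta+1)/2}.
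\end{equation}
Assumption \ref{ass:tuning} gives $\bar L\to0$.

Put $Q_{ij}=\int K_iK_j$. The matrix $\det(H_j'H_j)(H_j'H_j)^{-1}$ is a polynomial in $H_j$, and $H_j$ is bounded when $b_j\le1$. This has the following consequence.
\begin{itemize}
\item[(P)] The quantities $\chi_j$, $Q_{ij}$, $w_{ij}$ and the matrix of the quadratic form $\chi_js_j^2$ are bounded and Lipschitz functions of the path $(X_t)$ in the supremum norm. Both $Q_{ij}$ and $w_{ij}$ depend only on the two blocks and on $z_j-z_i$. They vanish unless $b_i,b_j\le1$ and $|z_i-z_j|\le2$.
\end{itemize}
Constants are fitted exactly, so the entries of $w_{ij}$ add up to $JQ_{ij}$.

Define $r_j=3\sqrt d+b_j$ and $I_{ij}=\one(|z_i-z_j|\le r_i+r_j)$. The $r_j$ are independent with uniformly Gaussian tails, and $Q_{ij}+|w_{ij}|\le CI_{ij}$. The next lemma and its proof apply equally to Brownian motion cut into blocks of unit length.

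\begin{lemma}\label{lem:inter}
Let $m\ge2$, and let $m$ be a power of two in (ii) and (iii).
\begin{enumerate}[label=(\roman*)]
\item Let the set of blocks $\cA$ precede the set $\cB$, with at least $m/4$ blocks in between. Let $i,i'\in\cA$ and $j,j'\in\cB$, not necessarily distinct. If $Y\ge0$ is a function of these blocks and of variables independent of $x$, then
\[
E(YI_{ij}I_{i'j'})\le C(EY^2)^{1/2}m^{-d/2}(1+|i-i'|+|j-j'|)^{-d/2}.
\]
\item If $d=2$, then $E\{r_j^2\,\one(I_{ij}=1\text{ for some $i$ with }m\le j-i\le4m)\}\le C/\log m$.
\item If $d=4$, a given run of $4m$ blocks contains a pair with $j-i\ge m$ and $I_{ij}=1$ with probability at most $C/\log m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on the four blocks and put $r=r_i+r_{i'}+r_j+r_{j'}$. The event $I_{ij}I_{i'j'}=1$ requires $|(z_j-z_{j'})-(z_i-z_{i'})|\le r$. This vector involves only the blocks from $i$ to $i'$ and from $j$ to $j'$. Of these, $(|i-i'|-1)_++(|j-j'|-1)_+$ are still free, so the requirement has probability at most $Cr^d(1+|i-i'|+|j-j'|)^{-d/2}$. Given those blocks as well, the blocks between $\cA$ and $\cB$ bound the probability of $|z_j-z_i|\le r$ by $Cr^dm^{-d/2}$. Finally, $E(Yr^{2d})\le C(EY^2)^{1/2}$.

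In (ii) and (iii) we may take $m$ large and extend the walk beyond the sample by standard normal increments. We may also assume that all relevant $r_i$ are at most $m^{1/4}/2$, since the contrary event has probability $O(m^{-2})$.

(ii) The backward walk $a\mapsto z_{j-a}-z_j$ is independent of $r_j$, and it must enter the ball of radius $m^{1/4}$ at some $a\in[m,4m]$. After the first such entrance, its expected number of visits to the unit ball in the next $m$ steps is at least $c\sum_{\sqrt m\le a\le m}1/a\ge c\log m$. Its unconditional expected number of visits during $[m,5m]$ is at most $C$. The entrance therefore has probability at most $C/\log m$.

(iii) Cut the run into intervals of $m/4$ blocks. It suffices to consider $i\in\cA$ and $j\in\cB$ for two such intervals with at least $m/2$ blocks in between. Extend both to the right by $m/4$ blocks, obtaining $\cA^+$ and $\cB^+$. Let $N$ count the pairs in $\cA^+\times\cB^+$ with $|z_i-z_j|\le1$. By (i), $EN\le C$. For $i\in\cA$ put
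\[
\Theta_i=\sum_{\sqrt m\le a\le m/10}a^{-1}\one(|z_{i+1+a}-z_{i+1}|\le\sqrt a).
\]
Then $E\Theta_i\ge c\log m$. For $a'\ge2a$, the conditional mean of the indicator with index $a'$ is a Lipschitz function of $z_{i+1+a}-z_{i+1}$ with constant $C/\sqrt{a'}$. Hence the indicators with indices $a\le a'$ have covariance at most $C\sqrt{a/a'}$, and $\mathrm{Var}\,\Theta_i\le C\log m$.

Call $i$ bad if $\Theta_i<E\Theta_i/2$, and good otherwise. Being bad has probability at most $C/\log m$. It is independent of blocks $i$ and $j$ and of the blocks between $\cA^+$ and $\cB$. The expected number of pairs with $i$ bad and $I_{ij}=1$ is therefore at most $Cm^2m^{-2}/\log m$.

If $I_{ij}=1$ for a good $i$, then $|z_{j+1}-z_{i+1}|\le2m^{1/4}$. Let $j^*$ be the first $j\in\cB$ for which this inequality holds with some good $i$, and condition on the path up to the end of block $j^*$. For every $a$ counted in $\Theta_i$ we have $|z_{j^*+1}-z_{i+1+a}|\le3\sqrt a$. For each $a'\in[a,2a]$, the event $|z_{j^*+1+a'}-z_{i+1+a}|\le1$ then has conditional probability at least $ca^{-2}$. The conditional mean of $N$ is thus at least $c\Theta_i\ge c\log m$. So $j^*$ exists with probability at most $C/\log m$.
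\end{proof}

Put $g(m)=\sum_{1\le a\le m}a^{-d/2}$ and $G(m)=\sum_{1\le a\le m}a^{1-d/2}$. If $\cA$ and $\cB$ in part (i) lie in intervals of $m$ blocks, summation gives
\begin{equation}\label{eq:second}
E\Big(\sum_{i\in\cA}\sum_{j\in\cB}r_j^dI_{ij}\Big)^2\le Cm^{2-d/2}G(m),\qquad
E\Big(\sum_{i\in\cA}I_{ij}\Big)^2+E\Big(\sum_{j\in\cB}I_{ij}\Big)^2\le Cm^{1-d/2}g(m).
\end{equation}
Define $M(m)=nm^{1-d/2}$, $M_*=M(m_*)$ and $V_*=M_*g(m_*)$. Their orders are as follows.
\[
\begin{array}{c|ccccc}
d&1&2&3&4&\ge5\\ \hline
M_*&n^{3/2}&n&n^{1/2}&\log n&1\\
V_*&n^2&n\log n&n^{1/2}&\log n&1
\end{array}
\]
In each case one checks that
\begin{equation}\label{eq:orders}
\frac{G(m)}{M(m)}\le\frac{Cm}{m_*}\quad(m\le m_*),\qquad \frac{M_*^2}{V_*}\le C(n\wedge m_*^2),\qquad \frac{m_*M_*^2}{V_*}\asymp\frac{n^2}{\kappa_d(n)^2}.
\end{equation}
The weights $\phi_m$ make the sums over scales geometric, so that
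\begin{equation}\label{eq:scales}
\sum_m\phi_mM(m)\le CM_*,\qquad\sum_m\phi_m\Big\{\sqrt{M(m)g(m)}+\frac{M(m)}m\Big\}\le C\sqrt{V_*}.
\end{equation}
Let $D_k$ be the sum of $\phi_mI_{ij}$ over all scales and all pairs $(i,j)\in\mathcal P_m$ that contain block $k$. Lemma \ref{lem:inter}(i), \eqref{eq:second}, \eqref{eq:scales} and Minkowski's inequality give
\begin{equation}\label{eq:D}
|w_k|\le CD_k,\qquad E\sum_kD_k\le CM_*,\qquad ED_k^2\le CV_*/n.
\end{equation}

\begin{lemma}\label{lem:chi}
For large $T$, $\min_jE\chi_j\ge c$, and $EQ_{ij}\ge cm^{-d/2}$ for $(i,j)\in\mathcal P_m$.
\end{lemma}

\begin{proof}
Take any sequence of blocks, and view $X_t-z_j$ as a path on $[0,1]$. In distribution it is $C_0^{-1/2}$ times a standardized Gaussian walk plus an independent Gaussian walk, and both are tight. Along a subsequence it converges weakly to a multiple of Brownian motion plus an independent continuous process. This limit has full support among the continuous paths starting at zero. The bounded variable $\chi_j$ converges to the corresponding continuous functional, in which sums are replaced by integrals.

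It remains to find one path on which this functional is positive. The functions $(P,P^*)\mapsto P^{\mathbf k}$ and the coordinates of $P^*$ are linearly independent on every neighborhood of the origin in $\mathbb R^{2d}$. Hence there are $J$ points $(P_a,P^*_a)$ of norm below $1/(2J)$ at which their values form a matrix of full column rank. Take a path inside the ball of radius $1/2$ that has increment $P^*_a$ over sub-block $a$ and rests at $P_a$ for almost all of that sub-block. For this path $\chi>0$.

For the second claim, $Q_{ij}\ge c\chi_i\chi_j\one(|z_i-z_j|\le1)$. Given blocks $i$ and $j$ with $b_i\le1$, the indicator has mean at least $cm^{-d/2}$.
\end{proof}

\subsection{Size and power}

Let $\mathsf c_s$ be the value of $S$ at the series $v_t=\one(t\ge s)$, so that $S(\mu)=\rho\sum_s\mathsf c_s\xi_{\mu,s}$.

\begin{lemma}\label{lem:size}
$V_*/\sum_j|w_j|^2=O_p(1)$ and $\ell^2m_*M_*^2/\sum_s\mathsf c_s^2=O_p(1)$.
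\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and take the scale $m\in(\varepsilon m_*/2,\varepsilon m_*]$. Let $Q=\sum_{\mathcal P_m}Q_{ij}$. Lemma \ref{lem:chi} gives $EQ\ge cM(m)$. Different segments contribute independently, so \eqref{eq:second} gives $\mathrm{Var}\,Q\le CM(m)G(m)$. By \eqref{eq:orders} and Chebyshev's inequality, $Q\ge cM_*$ with probability at least $1-C\varepsilon$.

At this scale, let $N_1$ count the even blocks $j$ with $Q_{ij}>0$ for some partner $i$. Let $N_2$ count the segments that contain such a block. Then
\[
EN_1\le C_\varepsilon M_*/g(m_*),\qquad EN_2\le C_\varepsilon.
\]
The first bound is trivial for $d=1$. It follows from Lemma \ref{lem:inter}(ii) for $d=2$, and from counting pairs with Lemma \ref{lem:inter}(i) for $d\ge3$. The second is trivial for $d\le3$. It follows from Lemma \ref{lem:inter}(iii) for $d=4$, and from counting pairs for $d\ge5$. By Markov's inequality, with probability at least $1-C\varepsilon$ we have $Q\ge cM_*$ and both bounds hold for $N_1$ and $N_2$ themselves, with a larger $C_\varepsilon$. We work on this event.

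An even block is always the later member of its pairs. The entries of its vector $w_j$ therefore add up to at least $J\phi_m\sum_{i:(i,j)\in\mathcal P_m}Q_{ij}$. By the Cauchy--Schwarz inequality, $\sum_j|w_j|^2\ge c\phi_m^2Q^2/N_1\ge c_\varepsilon V_*$.

Some segment contributes at least $Q/N_2\ge c_\varepsilon M_*$ to $Q$. Let the date $s$ lie in a block $k$ of its third quarter. At any scale, a pair with $i<k<j$ has contrast $\sqrt\ell\,Q_{ij}\ge0$ for the series $\one(t\ge s)$. A pair on one side of $k$ has contrast zero. The pairs containing $k$ contribute at most $C\sqrt\ell D_k$ to $S$ in absolute value. Hence $\mathsf c_s\ge\sqrt\ell(c_\varepsilon M_*-CD_k)$. At least half of the $m$ blocks in the quarter have $D_k\le2m^{-1}\sum_jD_j$, which is $o_p(M_*)$ by \eqref{eq:D}. Summing $\mathsf c_s^2$ over their $\ell m/2$ dates proves the second claim.
\end{proof}

\begin{lemma}\label{lem:bias}
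For any value of $\bar L$, $E\{S(f)^2\}\le C\bar L^2V_*$.
\end{lemma}

\begin{proof}
We can write $\Psi_{ij}(f)=\int F(z_i+z)\,\mathfrak m_{ij}(\mathrm dz)$. The signed measure $\mathfrak m_{ij}$ is determined by the two blocks and by $z_j-z_i$. It has total variation at most $CI_{ij}$, is supported in $|z|\le3$, and annihilates polynomials of degree $p$. Subtracting a Taylor polynomial of $F$ gives $|\Psi_{ij}(f)|\le C\bar LI_{ij}$.

Put $\nu=(p+1-\beta)/2>1$. Let $\mathcal G$ be a $\sigma$-field that determines $\mathfrak m_{ij}$ and $I_{ij}$, and given which $z_i$ is Gaussian with all covariance eigenvalues at least $s$. Then
\begin{equation}\label{eq:smooth}
|E(\Psi_{ij}(f)\mid\mathcal G)|\le C\bar Ls^{-\nu}I_{ij}.
\end{equation}
To see this, let $\mathsf p_s$ be the density of $\sqrt s$ times a standard normal vector. Its derivatives of order $p+1$ annihilate polynomials of degree $p$. The derivatives of that order of $F*\mathsf p_s$ are therefore bounded by $C\bar L\int|z|^\beta|\nabla^{p+1}\mathsf p_s(z)|\dd z\le C\bar Ls^{-\nu}$. Further convolution with a probability measure preserves this bound. A Taylor expansion of order $p$ under $\mathfrak m_{ij}$ now gives \eqref{eq:smooth}.

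Take two pairs $(i,j)$ and $(i',j')$ in one segment of scale $m$. Put $a=|i-i'|$ and $a'=|j-j'|$, and suppose first that $a,a'\ge2$. Condition on the path before the segment and on the four blocks. The joint density of $(z_i,z_{i'},z_j,z_{j'})$ is then a product of four Gaussian factors, one for each stretch of free blocks. These stretches contain at least $m$, $a-1$, $m$ and $a'-1$ blocks.

Let $\mathcal G$ also fix $z_{i'}$, $z_{j'}$ and $z_j-z_i$. The remaining variable $z_i$ enters the argument of each factor with coefficient $0$ or $\pm1$. Its conditional precision matrix is thus at most $C/(a\wedge a')$. Since $\Psi_{i'j'}(f)$ is $\mathcal G$-measurable, \eqref{eq:smooth} and Lemma \ref{lem:inter}(i) give
\[
|E\{\Psi_{ij}(f)\Psi_{i'j'}(f)\}|\le C\bar L^2(1+a\wedge a')^{-\nu}m^{-d/2}(1+a+a')^{-d/2}.
\]
For $a\wedge a'<2$ this follows directly from Lemma \ref{lem:inter}(i). Because $\nu>1$, the sum of the contrasts in one segment has second moment at most $C\bar L^2m^{2-d/2}g(m)$.

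Next condition only on the path before the segment, on blocks $i$ and $j$, and on $z_j-z_i$. Then \eqref{eq:smooth} holds with $s=cm$. The mean of the segment's sum given the past is therefore at most $C\bar Lm^{-1}m^{2-d/2}$ in absolute value. Splitting the sum over segments into a martingale and these conditional means gives
\[
\Big\{E\Big(\sum_{\mathcal P_m}\Psi_{ij}(f)\Big)^2\Big\}^{1/2}\le C\bar L\Big\{\sqrt{M(m)g(m)}+\frac{M(m)}m\Big\}.
\]
Now apply \eqref{eq:scales}.
\end{proof}

\begin{lemma}\label{lem:endo}
$E\{S(\pi'\xi_x)^2\}\le CV_*\,n^{-1}\sum_j\osc_j^2=o(V_*)$.
\end{lemma}

\begin{proof}
Put $R_j(z)=K_j(z_j+z)\hat F_j(z_j+z;\pi'\xi_x)$. This function depends on block $j$ only and is supported in the unit ball. Since $H_j$ contains the increments of $x$, subtracting a constant from $\pi$ within the block does not change $R_j$. Hence $E\sup_zR_j(z)^2\le C\osc_j^2$.

Reversing the signs of the increments in the block turns $R_j(z)$ into $-R_j(-z)$, so $E\int R_j=0$. With a tilde denoting the Fourier transform, it follows that $|E\tilde R_j(\eta)|\le C\osc_j(1\wedge|\eta|)$.

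For a set $\cB$ of blocks let $R_\cB=\sum_{j\in\cB}R_j(\cdot-z_j)$ and $K_\cB=\sum_{j\in\cB}K_j$. Then
\[
\tilde R_\cB(\eta)=\sum_{j\in\cB}e^{\mathrm i\eta'z_j}\{\tilde R_j(\eta)-E\tilde R_j(\eta)\}+\sum_{j\in\cB}e^{\mathrm i\eta'z_j}E\tilde R_j(\eta).
\]
The first sum consists of martingale differences. For the second, $|Ee^{\mathrm i\eta'(z_j-z_k)}|\le e^{-c|\eta|^2|j-k|}$, and the sum of this bound over $k$ is at most $C(1+|\eta|^{-2})$. Therefore
\begin{equation}\label{eq:fourier}
\sup_\eta E|\tilde R_\cB(\eta)|^2\le C\sum_{j\in\cB}\osc_j^2.
\end{equation}

Let $\cA$ and $\cB$ be the earlier and later blocks paired in one segment of scale $m$. The contrasts of the segment add up to $\int K_\cA R_\cB-\int K_\cB R_\cA$. The increment of $X$ over the third quarter translates $R_\cB$ relative to $K_\cA$. It has density at most $Cm^{-d/2}$, and the second, third and fourth quarters are independent. Integrating over this increment and using Plancherel's theorem gives
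\[
E\Big(\int K_\cA R_\cB\Big)^2\le Cm^{-d/2}\int E|\tilde K_\cA(\eta)|^2\,E|\tilde R_\cB(\eta)|^2\dd\eta\le Cm^{1-d/2}g(m)\sum_{j\in\cB}\osc_j^2.
\]
The last step uses \eqref{eq:fourier} and $E\int K_\cA^2\le C\sum_{i,i'\in\cA}P(|z_i-z_{i'}|\le2)\le Cmg(m)$. The other integral is bounded in the same way.

The segments contribute independently. Each contribution has mean zero, because it changes sign when all increments in the segment do. The sum at scale $m$ thus has second moment at most $CM(m)g(m)n^{-1}\sum_j\osc_j^2$, and \eqref{eq:scales} completes the proof.
\end{proof}

\begin{lemma}\label{lem:var}
Let $V=\mathrm{Var}\{S(e)\mid x\}$. Under $H_0$, $\hat V=V+o_p(V_*)$. In general, $\max_j\hat\sigma_j^2(y)=O_p(1+\rho^2\ell^2)$ and $\hat V=O_p\{(1+\rho^2\ell^2)V_*\}$.
\end{lemma}

\begin{proof}
Residuals are unaffected by constants. So each of $\chi_k$, $\chi_ks_k^2(\xi_u)$ and $\chi_ks_k^2(\mu)/(\rho\ell)^2$ depends only on the innovations in block $k$, and each has a bounded second moment. There are at most $n^{1/3}$ groups, of size at least $cn^{2/3}$. By Chebyshev's inequality and a union bound, all group averages are within $o_p(1)$ of their means, uniformly over the groups.

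Conditioning on $x$ gives $E\chi_ks_k^2(\xi_u)=E\chi_k\cdot\sigma^2(k\ell/T)/J+O(\osc_k)$. With Lemma \ref{lem:chi} we obtain, uniformly in $j$,
\[
\hat\sigma_j^2(\xi_u)=\sigma^2(j\ell/T)/J+O(\overline\osc_j)+o_p(1),\qquad\hat\sigma_j(\mu)=O_p(|\rho|\ell).
\]
Taylor's theorem gives $\hat\sigma_j(f)\le C\bar L$, and $\hat\sigma_j(\cdot)$ is a seminorm. Moreover, $V=\sum_j|w_j|^2\{\sigma^2(j\ell/T)/J+O(\osc_j)\}$. The claims follow, because \eqref{eq:D} gives $E\sum_j|w_j|^2\le CV_*$ and $E\sum_j|w_j|^2\,\overline\osc_j=o(V_*)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
$S^\circ(y^\circ)-S(y)=o_p(\sqrt{V_*}+|\rho|\ell M_*)$ and $\hat V^\circ-\hat V=o_p\{(1+\rho^2\ell^2)V_*\}$.
\end{lemma}

\begin{proof}
Let $\tau=\ell^{-1/2}\max_t|\sum_{s\le t}(\zeta_s-\xi_s)|$. Assumption \ref{ass:tuning} gives $\tau\sqrt n\stackrel p\to0$, and we work on the event $\tau\le1$. Let $W_{ij}$ be the oscillation of $\ell^{-1/2}\sum_{s\le t}\xi_{\mu,s}$ over $(i-1)\ell\le t\le j\ell$, and put
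\[
Y_{ij}=1+|\xi_u^{[i]}|+|\xi_u^{[j]}|+|\rho|\ell(1+W_{ij}).
\]
Suppose that the weights of the pair $(i,j)$ are nonzero for either data set. Then $I_{ij}=1$, and during the two blocks both paths stay within a bounded distance of $z_i$. Subtract from $F$ its Taylor polynomial at $z_i$, and subtract the constant $\mu_{(i-1)\ell}$ from both $\mu$ and $\mu^\circ$. This changes neither contrast.

Since $\beta\ge1$, what remains of $F$ is bounded and Lipschitz near $z_i$, with constant $C\bar L$. The modified vectors $y^{[i]}$ and $y^{[j]}$ therefore have norm at most $CY_{ij}$, and they differ from their counterparts by at most $C\tau Y_{ij}$. Property (P) gives
\begin{equation}\label{eq:transfer}
|\Psi_{ij}(y)|\le CY_{ij}I_{ij},\qquad|\Psi_{ij}^\circ(y^\circ)-\Psi_{ij}(y)|\le C\tau Y_{ij}I_{ij}.
\end{equation}
Now use Lemma \ref{lem:inter}(i), \eqref{eq:scales} and $\max W_{ij}=O_p(\sqrt n)$. They yield
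\[
S^\circ(y^\circ)-S(y)=\tau\,O_p(M_*+|\rho|\ell\sqrt n\,M_*).
\]
The first claim follows, as $M_*\le C\sqrt{nV_*}$ by \eqref{eq:orders}.

The same argument gives $|w_j^\circ-w_j|\le C\tau D_j$, $|\chi_j^\circ-\chi_j|\le C\tau$ and $|\chi_j^\circ s_j^{\circ2}(y^\circ)-\chi_js_j^2(y)|\le C\tau Y_{jj}^2$. Gaussian tails imply $\max_jY_{jj}^2=O_p\{(1+\rho^2\ell^2)\log n\}$. The group averages of $\chi_k$ are bounded away from zero with probability tending to one. So the estimates $\hat\sigma_j^2$ change by $o_p(1+\rho^2\ell^2)$, uniformly in $j$. The second claim follows from \eqref{eq:D} and Lemma \ref{lem:var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
By Lemmas \ref{lem:bias}--\ref{lem:transfer}, $S^\circ(y^\circ)=S(e)+o_p(\sqrt{V_*})$ and $\hat V^\circ=V+o_p(V_*)$. Since $V\ge c\sum_j|w_j|^2$, Lemma \ref{lem:size} gives $V_*/V=O_p(1)$. Given $x$, the ratio $S(e)/\sqrt V$ is exactly standard normal whenever $V>0$.
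\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Given all $(\xi_{u,t},\xi_{x,t})$, the $\xi_{\mu,t}$ are independent and Gaussian with variances at least $1/C_0$. So $S(y)$ is conditionally Gaussian with variance at least $c\rho^2\sum_s\mathsf c_s^2$. Put $s_*=|\rho|\ell\sqrt{m_*}M_*$. Whatever the conditional mean is, Lemma \ref{lem:size} implies $s_*/|S(y)|=O_p(1)$.

By \eqref{eq:orders}, $s_*/\sqrt{V_*}\asymp T|\rho|/\kappa_d(n)\to\infty$. As $m_*\to\infty$, Lemma \ref{lem:transfer} gives $S^\circ(y^\circ)-S(y)=o_p(s_*)$. With Lemmas \ref{lem:var} and \ref{lem:transfer} we conclude that
\[
\frac1{|Z_T|}=O_p\Big(\frac{(1+|\rho|\ell)\sqrt{V_*}}{s_*}\Big)=O_p\Big(\frac{\kappa_d(n)}{T|\rho|}+\frac{\kappa_d(n)}n\Big)=o_p(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trend}]
Invariance to $\delta$ holds by construction. In Lemma \ref{lem:chi}, take $P_a=P_a^*=0$ in $q+1$ sub-blocks. These rows identify the constant and the trend coefficients, because a polynomial of degree $q$ with zero mean on $q+1$ disjoint intervals vanishes. The other rows identify the remaining coefficients. All lemmas therefore apply to each part of the sample.

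With $t_j=(j-1)\ell/T$ we have $\Psi_{ij}(\delta)=\sqrt\ell\,Q_{ij}\{\delta(t_j)-\delta(t_i)\}$. Hence $S^{(k)}(\delta)=\sqrt\ell\int\dot\delta\dd\mathfrak n_k$, where $\dot\delta$ is the derivative of $\delta$ and $\mathfrak n_k$ has the nonnegative density $\sum_m\phi_m\sum_{\mathcal P_m}Q_{ij}\one_{[t_i,t_j]}$ on part $2k+1$. By \eqref{eq:D} and the proof of Lemma \ref{lem:size}, the mass of $\mathfrak n_k$ has exact order $m_*M_*/n$ in probability.

The entries of $\lambda$ are proportional to the signed $q\times q$ minors of $(\int s^{l-1}\dd\mathfrak n_k)_{k,l}$. Each minor is the integral of a Vandermonde determinant over a product of separated intervals, so it has exact order $(m_*M_*/n)^q$. By (P), passing to the actual data changes $\mathfrak n_k$ by $\tau O_p(m_*M_*/n)$ in total variation. Thus $\lambda^\circ-\lambda=\tau O_p(1)$.

Since $S^{(k)}(y)=O_p(\sqrt{V_*}+|\rho|\ell\sqrt nM_*)$ when $\delta=0$, replacing $\lambda^\circ$ by $\lambda$ causes errors of the size allowed in Lemma \ref{lem:transfer}. The unit vector $\lambda$ depends on $x$ only, and the parts use disjoint sets of the variables $e_t$ and $\xi_{\mu,t}$. The two preceding proofs now apply.
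\end{proof}

\subsection{The detection boundary}

\begin{lemma}\label{lem:shift}
Let $P$ be a finite product of densities $\mathsf p_\iota$, each standard normal or proportional to $(1-\theta^2)_+^4$. The total variation distance between $P$ and $P*N(0,\Sigma)$ is at most $C\|\Sigma\|_F$, where $C$ is universal.
\end{lemma}

\begin{proof}
Let $\mathsf p$ be the density of $P$. The derivative of $\mathsf p*N(0,s\Sigma)$ with respect to $s$ is $\frac12(\sum_{\iota,\iota'}\Sigma_{\iota\iota'}\partial_\iota\partial_{\iota'}\mathsf p)*N(0,s\Sigma)$. Integrating over $s\in[0,1]$ bounds the distance by $E_P|\sum_{\iota,\iota'}\Sigma_{\iota\iota'}\partial_\iota\partial_{\iota'}\mathsf p/\mathsf p|$. For $\iota=\iota'$ the ratio $\partial_\iota\partial_{\iota'}\mathsf p/\mathsf p$ is a centered function of one coordinate. For $\iota<\iota'$ it is a product of two independent centered scores. These variables are mutually orthogonal and have bounded variances, so the Cauchy--Schwarz inequality gives the claim.
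\end{proof}

Let $B$ be a standard Brownian motion in $\mathbb R^d$. Define $z_j$, $r_j$ and $I_{ij}$ from the blocks $[j-1,j]$. Let $i(j)\le j$ be the first $i\ge1$ with $I_{ij}=1$, and put
\[
\cI_j=[i(j)-1,\,j],\qquad\Gamma_N(s,s')=\sum_{j=1}^Nr_j^d\,\one(s\in\cI_j)\one(s'\in\cI_j).
\]
Let $\|\cdot\|$ be the norm of $L^2([0,\infty)^2)$ and let $\Lambda(N)=N^2/\underline\kappa_d(N)^2$, with $\log N$ read as $\log(eN)$. For $d=1,\ldots,6$ and $d\ge7$, $\Lambda(N)$ equals
\[
N^2,\quad N^2/\log N,\quad N^{3/2},\quad N,\quad N^{2/3},\quad \sqrt N\log N,\quad\sqrt N.
\]

\begin{lemma}\label{lem:kernel}
$E\|\Gamma_N\|^{1/2}\le C\Lambda(N)^{1/2}$ for all integers $N\ge1$.
\end{lemma}

\begin{proof}
We have $\|\Gamma_N\|\le\sum_jr_j^d\{j-i(j)+1\}$, which settles $d=1$. For $d=2$, Lemma \ref{lem:inter}(ii) bounds the mean of each summand by $C+C\sum_mm/\log m\le CN/\log(eN)$, where $m$ runs over $2,4,\ldots$ up to $N$.

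Let $d\ge3$. The terms with $j-i(j)<8$ have boundedly overlapping supports, so their sum has expected squared norm at most $CN$. For $m=8,16,\ldots$ up to $N$, let $\Gamma^m$ collect the terms with $m\le j-i(j)<2m$. Cut the indices $j$ into windows of length $m$.

The terms from one window are supported in a square of side $3m$, and these squares overlap boundedly. Their sum is at most $\sum r_j^dI_{ij}$, taken over $j$ in the window and $m\le j-i<2m$. This index set is covered by boundedly many products of intervals of length $m/4$ to which \eqref{eq:second} applies. Hence
\[
E\|\Gamma^m\|^2\le C\,\frac Nm\,m^2\,m^{2-d/2}G(m)=CNm^{3-d/2}G(m).
\]
Summing the square roots over $m$ gives $E\|\Gamma_N\|\le C\Lambda(N)$ for $d=3$ and for $d\ge6$.

For $d=4,5$, compute $m_*$ with $N$ in place of $n$. The same summation gives $\sum_{m\le m_*}E\|\Gamma^m\|\le C\Lambda(N)$. For $m>m_*$ we have
\[
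E\|\Gamma^m\|^2\le C\Lambda(N)^2\,m/m_*,\qquad P(\Gamma^m\neq0)\le Cm_*/m.
\]
The probability bound follows from Lemma \ref{lem:inter}(iii) if $d=4$, and from counting pairs if $d=5$. H\"older's inequality now yields
\[
E\|\Gamma^m\|^{1/2}\le(E\|\Gamma^m\|^2)^{1/4}P(\Gamma^m\neq0)^{3/4}\le C\Lambda(N)^{1/2}(m_*/m)^{1/2}.
\]
These bounds are summable over $m>m_*$, and $\|\cdot\|^{1/2}$ is subadditive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $n=n_0$ and $\ell=T/n\ge1$, which need not be integers. Realize $x_t=\sqrt\ell B(t/\ell)$ and $\mu_t=\rho\sqrt\ell\,W(t/\ell)$ with independent standard Brownian motions $B$ and $W$. Then
\begin{equation}\label{eq:embedded}
\sqrt\ell\,y_t=F(B(t/\ell))+\sqrt\ell\,\zeta_{u,t}+\rho\ell\,W(t/\ell).
\end{equation}
By \eqref{eq:F}, $f\in\cH(\beta,L_T)$ if and only if $F\in\cH(\beta,1)$.

\emph{The prior.} Let $\psi\ge0$ be smooth and supported in $[-1,1]^d$, with integer translates that add up to one. Let $h$ run over $1,2,4,\ldots,\bar h$, where $\bar h$ is the largest power of two with $\bar h^2\le n$. Put $\psi_{h,k}=\psi(\cdot/h-k)$ for $k\in\mathbb Z^d$. At level $2\bar h$ use the single function $1$. Define
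\[
F_\theta=c_0\sum_hh^{3/4}\sum_{k,k'}\theta_{h,k,k'}\,\psi_{h,k}\,\psi_{2h,k'},
\]
where the coefficients are i.i.d.\ with density proportional to $(1-\theta^2)_+^4$. Level $h$ has H\"older constant at most $Cc_0h^{3/4-\beta}$. Since $\beta\ge1$, every $F_\theta$ lies in $\cH(\beta,1)$ if $c_0$ is small. It suffices to bound the total variation distance between the laws of the data for $\rho$ and for $0$, both mixed over this prior.

\emph{The alternative as a random shift.} Condition on $B$. Let $t_{h,k}$ be the time at which $B$ first enters the support of $\psi_{h,k}$, and put
\[
W_h(z)=\sum_{k:\,t_{h,k}\le n}\psi_{h,k}(z)\,W(t_{h,k}).
\]
At level $2\bar h$ the entrance time is zero, so $W_{2\bar h}=0$. On the set $B([0,n])$,
\[
W_1=\sum_h(W_h-W_{2h})=\sum_h\sum_{k,k'}\psi_{h,k}\psi_{2h,k'}\{W(t_{h,k})-W(t_{2h,k'})\}.
\]
Here we keep only the finitely many indices whose product does not vanish on this set. The data \eqref{eq:embedded} are therefore the data of the model with $\rho=0$, after shifting
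\begin{align*}
\theta_{h,k,k'}\quad&\text{by}\quad\rho\ell\,c_0^{-1}h^{-3/4}\{W(t_{h,k})-W(t_{2h,k'})\},\\
\zeta_{u,t}\quad&\text{by}\quad\rho\ell\,\ell^{-1/2}\sum_k\psi_{1,k}(B(t/\ell))\{W(t/\ell)-W(t_{1,k})\}.
\end{align*}
The shifts have the form $\rho\ell\int g_\iota\dd W$. They form a centered Gaussian vector that is independent of $(\theta,\zeta_u)$. Its covariance matrix satisfies $\|\Sigma\|_F=\rho^2\ell^2\|\sum_\iota g_\iota\otimes g_\iota\|$.

\emph{The size of the shift.} Suppose that two times lie in blocks $i\le j$ and that the values of $B$ at these times differ by at most $6\sqrt d$. Then $I_{ij}=1$, so both times belong to $\cI_j$.

This applies first to $t_{1,k}$ and $t/\ell$ whenever $\psi_{1,k}(B(t/\ell))>0$. Each of the at most $2\ell$ noise coordinates in block $j$ thus has $|g_\iota|\le\ell^{-1/2}\one_{\cI_j}$. It also applies to $t_{1,k}$ and $t_{2,k'}$ when the two supports intersect. At most $Cr_j^d$ such pairs $(k,k')$ have their later entrance time in block $j$. The noise coordinates, and level $h=1$ if $\bar h>1$, therefore contribute at most $C\Gamma_{\lceil n\rceil}$ to $\sum_\iota|g_\iota|\otimes|g_\iota|$, pointwise.

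Apply the same argument to the Brownian motion $B(h^2\cdot)/h$. The contribution of level $h<\bar h$ then has norm at most $Ch^{-3/2}h^2$ times a copy of $\|\Gamma_{\lceil n/h^2\rceil}\|$. At level $\bar h$ there are at most four rescaled blocks, and the norm is at most $C\bar h^{1/2}$ times a copy of $\sum_{j\le4}r_j^d$. Since $\Lambda(\lceil n/h^2\rceil)\le C\Lambda(n)/h$, Lemma \ref{lem:kernel} gives
\[
E\|\Sigma\|_F^{1/2}\le C|\rho|\ell\,\Lambda(n)^{1/2}\sum_hh^{-1/4}\le C\,T|\rho|/\underline\kappa_d(n).
\]
By Lemma \ref{lem:shift}, the distance between the two mixtures is at most $E(1\wedge C\|\Sigma\|_F)\le CE\|\Sigma\|_F^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
Put $N=nm^{-d-1}\to\infty$ and $\vartheta=\rho^2\ell^2m$. Within a segment, abbreviate $\Psi=\Psi_{ij}$ and $\bar\Psi=\Psi_{i'j'}$. Since $\xi_\mu$ is now independent of $x$, Lemma \ref{lem:inter}(i) applies to powers of $Y_{ij}Y_{i'j'}$. With \eqref{eq:transfer} it gives
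\[
\sum_{\text{segments}}E\{\Psi(y)\bar\Psi(y)\}^2\le C(1+\vartheta)^2N,\qquad U_T^\circ-U_T=\tau\,O_p\{(1+\vartheta)N\}=o_p\{(1+\vartheta)\sqrt N\}.
\]
Up to $O_p\{(1+\vartheta)\sqrt N\}$, the statistic $U_T^\circ$ therefore equals the sum of the conditional means of $\Psi(y)\bar\Psi(y)$ given all innovations before the segment.

The two contrasts involve disjoint sets of the $e_t$. So, with $v=f+\pi'\xi_x$,
\[
E\{\Psi(y)\bar\Psi(y)\mid x,\text{past}\}=\Psi(f)\bar\Psi(v)+\Psi(\pi'\xi_x)\bar\Psi(f)+\Psi(\pi'\xi_x)\bar\Psi(\pi'\xi_x)+\mathrm{Cov}\{\Psi(\mu),\bar\Psi(\mu)\mid x\}.
\]
For the first two terms, use the four-block conditioning in the proof of Lemma \ref{lem:bias}, with the pairs interchanged for the second. All four free stretches now have $m-1$ blocks. By \eqref{eq:smooth} and Lemma \ref{lem:inter}(i), the means of these terms given the past are $O(m^{-\nu-d})$. Their total over the segments is $O(Nm^{-\nu})=O(\sqrt N)$, because $\nu\gamma\ge1/2$. The third term has absolute mean at most $C(\osc_i+\osc_j)$. Its total is $O(1)$, since $\Omega$ has bounded variation.

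The calculation for step series in the proof of Lemma \ref{lem:size} bounds the last term from below by
\[
\rho^2\ell^2\{c(m-1)Q_{ij}Q_{i'j'}-CI_{ij}I_{i'j'}\}.
\]
Here $E(I_{ij}I_{i'j'})\le Cm^{-d}$. Also $E(Q_{ij}Q_{i'j'})\ge cm^{-d}$. To see this, condition on the four blocks, with all ranges at most one, and on an increment of norm at most $\sqrt m$ over the stretch between $i'$ and $j$. The two neighboring free stretches then independently give $|z_i-z_j|\le1$ and $|z_{i'}-z_{j'}|\le1$, each with probability at least $cm^{-d/2}$. Lemma \ref{lem:chi} completes the bound.

Altogether, $U_T^\circ=O_p(\sqrt N)$ under $H_0$, and in general $U_T^\circ\ge c\vartheta N-O_p\{(1+\vartheta)\sqrt N\}$. The condition on $\rho$ implies $\vartheta\sqrt N\ge cm$, and $m/\log n\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:boundary} and Remark \ref{rem:unscaled}]
The claims of undetectability follow from Theorem \ref{thm:lower}. For detectability, let $n/n_0\to\infty$ so slowly that Assumption \ref{ass:tuning} holds together with the condition on $\rho$ in Theorem \ref{thm:power}. In case (iii), use Theorem \ref{thm:high} instead, with $\gamma(d+1)/4<\varepsilon$.

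For the remark, Theorem \ref{thm:lower} still applies, after reducing $L_T$ by a constant factor if necessary. Let $\ell\to\infty$, so that $\bar L\asymp\ell^{(\beta+1)/2}$. Reject if $|S(y)|>\ell^{\beta+1}\sqrt{V_*}$. By Lemmas \ref{lem:bias} and \ref{lem:endo} and by \eqref{eq:D}, the size tends to zero. By the first paragraph of the proof of Theorem \ref{thm:power} and \eqref{eq:orders}, the power tends to one if $T|\rho|/\{\ell^{\beta+1}\kappa_d(T)\}\to\infty$. This holds when $\ell$ grows slowly enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Use \eqref{eq:embedded} with $F=0$, $n=T^{2/(2\beta+1)}$ and $\ell=T/n$. By \eqref{eq:F}, the null allows every $F\in\cH(\beta,Ln^{-1/4})$. The condition on $\rho$ reads $\rho\ell=o(n^{-3/4})$.

Given $B$ and $W$, the data are those of the null model with $F=\rho\ell\,W_1$, except that $\zeta_u$ is shifted as in the proof of Theorem \ref{thm:lower}. The H\"older constant of this $F$ is at most $C|\rho|\ell\max_{s\le n}|W(s)|=o_p(n^{-1/4})$. So $F$ is admissible with probability tending to one.

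Lemma \ref{lem:inter}(i) gives $E\{j-i(j)\}\le C+C\sum_{1\le a\le n}a\cdot a^{-3/2}\le C\sqrt n$. The shift of $\zeta_u$ thus has expected squared norm at most $C\rho^2\ell^2n^{3/2}\to0$. Hence $E(\varphi_T\mid B,W)\le\alpha+o_p(1)$, and taking expectations proves the claim.
\end{proof}

\end{document}
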